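\documentclass[a4paper,11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm 1}

\begin{document}

\title{Scheduling with Rate Adaptation over Unknown\\ Stationary Ergodic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A downlink scheduler chooses a user and a rate from inaccurate channel estimates, and learns only whether its own transmission succeeded. For i.i.d.\ channels with unknown channel/estimator statistics, Ouyang, Murugesan, Eryilmaz and Shroff achieved a fraction $1-\gamma$ of the stability region. We let arrivals, channels and estimates form any stationary ergodic process with finitely many channel states and finite mean arrivals. Our benchmark is an informed scheduler, which knows the law of this process and can exploit its memory. We give one policy, with no parameters, under which the queues converge in distribution whenever the load is strictly inside the informed stability region. Suppose also that arrivals are bounded and the strong mixing coefficients $\alpha(n)$ are summable. Then a second policy has long-run average backlog no larger than the informed optimum from the worst initial state. It is exactly optimal from every initial state if the arrival vectors are i.i.d., independent of the channels and estimates, and zero with positive probability. The mixing condition is nearly necessary: every policy has infinite average backlog on some single-user input with $\alpha(n)=O(1/(n\log n))$ whose informed optimum is finite.
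\end{abstract}

\section{Introduction}

A wireless scheduler seldom knows the channels it allocates. It works from estimates, and it must choose a transmission rate along with a user. A cautious rate wastes capacity, while an ambitious one loses the slot. The right choice depends on how the estimates relate to the channels. When fading has memory, it also depends on what earlier estimates and acknowledgements say about the present. In practice both relations have to be learned while packets wait.

In \cite{OMES}, Ouyang, Murugesan, Eryilmaz and Shroff study this problem for channels that are independent across users and i.i.d.\ over time. They characterize the stability region $\Lambda$ under known statistics. Their main result \cite[Proposition 5]{OMES} is that a policy which knows the distribution of the estimates, and explores in a fraction $\gamma$ of the slots, has stability region $(1-\gamma)\Lambda$. For independent service outcomes, the loss of this fraction is now known to be avoidable. In \cite{YSY,FLW}, maximum-weight policies with optimistic estimates stabilize the whole interior of the region, with backlog of optimal or nearly optimal order in the distance to its boundary.

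Memory makes the stability region itself larger. In \cite{LN,JMMM}, the authors exploit acknowledgements over Markov ON/OFF channels whose transition probabilities are known. In \cite{WNK}, the transition probabilities are unknown, and the authors obtain rate stability and near-optimal utility relative to policies that ignore the channel state. They leave open the comparison with policies that predict the channel. In \cite{HGH}, the channels may be adversarial, but stability is measured against a slowly varying reference schedule. Work on restless bandits \cite{ORAM,GK,OKS} does consider predicting policies, under Markov or mixing assumptions, but for an additive reward and without queues. As for delay, the method of \cite{LXM} approaches the minimum average backlog of an unknown network, given a fully observed Markov state and a known stabilizing policy.

We return to the model of \cite{OMES} and drop its independence assumptions. No Markov structure or prior statistical knowledge takes their place. We compare against all causal policies that know the law of the input and receive the same feedback. There are three contributions.
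\begin{itemize}
\item \emph{Throughput.} One policy stabilizes every stationary ergodic input whose arrival rate is strictly inside the informed stability region (Proposition~\ref{prop:main}). The queues coincide with a stationary process after a finite time, so they have a limiting distribution, as the definition of stability in \cite{OMES} requires. The supported rate can be $N/2$ times what one-slot statistics allow, where $N$ is the number of users.
\item \emph{Delay.} For such inputs with bounded arrivals and summable strong mixing coefficients, a second policy matches the informed minimum of the average backlog, with no gap and no constant factor (Proposition~\ref{prop:delay}). In general the benchmark starts from the worst initial state. The initial state is immaterial for i.i.d.\ arrival vectors that are independent of the channels and estimates and can be zero.
\item \emph{A limit to learning.} The delay guarantee covers $\alpha(n)=O(1/(n\log^{1+\eta}n))$ for every $\eta>0$. At $\eta=0$, no policy can even keep the average backlog finite on all inputs where an informed one can (Proposition~\ref{prop:lower}).
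\end{itemize}
To our knowledge, the first two guarantees are not in the literature even for unknown Markov channels observed through acknowledgements. They concern what can be achieved. Both policies enumerate decision trees, and we claim neither computational efficiency nor a convergence rate.

Several of our tools are borrowed. Frames with frozen queue weights and a restarted learner appear in \cite{SSM}, frames that grow with the backlog in \cite{CM}, and adversarial bandit learning inside a drift argument in \cite{HGH}. Trying whole strategies for increasing durations follows \cite{dFM}, and our estimator of a strategy's cost is the random trajectory method of \cite{KMN}. We construct the stationary regime by the backward scheme of Loynes \cite{Loynes} and Borovkov's renovating events \cite{BF}. Mixing conditions for finite waiting-time moments in an uncontrolled queue go back to \cite{DR}. The step that joins these tools is Lemma~\ref{lem:env}, which bounds all runs of the learning policy by a single stationary process.

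Section 2 gives the model, and Section 3 defines the informed benchmarks. Section 4 presents the policies and results, and Section 5 concludes. The appendices contain the full proofs.

\section{System Model}

A base station serves $N$ users in slotted time. Channel states, estimates and rates lie in a finite set $\mathcal S$ of nonnegative integers with $|\mathcal S|\ge2$. Let $r=\max\mathcal S$. The \emph{input} in slot $t$ is
\[
X[t]=(A[t],C[t],\widehat C[t])\in\mathbb Z_+^N\times\mathcal S^N\times\mathcal S^N,
\]
whose components are the arrivals, the channel states and their estimates. Throughout, $(X[t])_{t\in\mathbb Z}$ is stationary and ergodic, it is unaffected by the scheduler, and $\lambda=E A[0]$ is finite. Any dependence across slots, users and components is allowed.

In slot $t$ the scheduler sees $A[t]$ and $\widehat C[t]$. It picks an action $(I[t],R[t])\in\mathcal A=\{1,\dots,N\}\times\mathcal S$, consisting of a user and a rate. It then receives the acknowledgement $1(R[t]\le C_{I[t]}[t])$. A transmission is padded if the queue is short, so this feedback is always available. The service offered to user $i$ is $D_i[t]=1(I[t]=i)\,R[t]\,1(R[t]\le C_i[t])$, and
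\begin{equation}\label{eq:queue}
Q[t+1]=\big[Q[t]+A[t]-D[t]\big]^+
\end{equation}
from a deterministic $Q[0]\in\mathbb Z_+^N$. The process $Q[t]+A[t]$ obeys the recursion of \cite{OMES}, with arrivals indexed one slot later. A \emph{policy} chooses actions from the observations so far and independent randomness. As in \cite{OMES}, a queue is \emph{stable} if its length converges in distribution to a finite random variable.

We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms, and $\one$ for the all-ones vector. Vector inequalities are componentwise. Unrolling \eqref{eq:queue} gives
\begin{equation}\label{eq:lindley}
Q_i[t]=\max\Big\{Q_i[s]+\sum_{u=s}^{t-1}(A_i[u]-D_i[u]),\ \max_{s<v\le t}\sum_{u=v}^{t-1}(A_i[u]-D_i[u])\Big\},\qquad s<t.
\end{equation}

The strong mixing coefficient $\alpha(n)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over events $F$ determined by $(X[t])_{t\le0}$ and $F'$ determined by $(X[t])_{t\ge n}$. Only our delay guarantees use the following condition.
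\begin{center}
\textbf{(M)}\quad The arrivals are bounded and $\sum_{n\ge1}\alpha(n)<\infty$.
\end{center}
It holds, for example, for bounded inputs emitted by a finite, irreducible, aperiodic hidden Markov chain. Our policies know neither the bound nor the coefficients.

\section{Full Knowledge of the Input Statistics}

We first describe what a policy can achieve when it is designed for a given input law.

\subsection{Network Stability Region}

An \emph{$L$-slot rule} is a deterministic policy for $L$ consecutive slots that uses only observations made in those slots, with each arrival count capped at $L$. These rules form a finite set $\Pi_L$, and $|\Pi_L|\ge2^L$. Let $D(\sigma,u)$ be the total service vector offered by $\sigma\in\Pi_L$ when it is started in slot $u$. This is a function of $X[u],\dots,X[u+L-1]$. Put $\mu(\sigma)=E D(\sigma,0)/L$. With $\mathcal{CH}$ denoting the convex hull, define
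\[
\Lambda=\text{closure of }\ \bigcup_{L\ge1}\big\{x\ge0:\ x\le\mu\text{ for some }\mu\in\mathcal{CH}[\mu(\sigma);\ \sigma\in\Pi_L]\big\}.
\]
We say that $\lambda$ is \emph{strictly inside} $\Lambda$ if $\lambda+\eta\one\in\Lambda$ for some $\eta>0$.

If the arrivals are independent of $(C,\widehat C)$, they serve a rule only as randomization, and $\Lambda$ depends only on the law of $(C,\widehat C)$. Suppose also that the pairs $(C_i[t],\widehat C_i[t])$ are independent across users and i.i.d.\ in time. Then past observations are only randomization as well, and $\Lambda$ is the region of \cite[Proposition 1]{OMES}.

\begin{proposition}\label{prop:conv}
If some policy makes all queues stable, then $\lambda\in\Lambda$.
\end{proposition}

\textit{Proof Outline:} Over $T$ slots, a stabilizing policy offers mean service at least $\lambda-o(1)$ per slot. Up to a vanishing error, it is a mixture of $T$-slot rules. See Appendix~\ref{app:conv}.

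\medskip
Proposition~\ref{prop:main} will show that loads strictly inside $\Lambda$ can be stabilized. Thus $\Lambda$ is the stability region of the network.

\subsection{Minimum Average Backlog}

For a policy $\pi$ and initial backlog $q$, define
\[
J^\pi(q)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E|Q[t]|,\qquad J^*(q)=\inf_\pi J^\pi(q),\qquad J^*=\sup_qJ^*(q).
\]
Through Little's law, this is the usual measure of average delay. The infimum includes all policies designed for the true law.

The initial state can matter. Take two users and exact estimates. In each slot, let a fair coin select a user who receives one packet and has channel state $1$, while the other has channel state $3$. An empty system can be kept empty, but a nonempty one can never be emptied. So $J^*(0)=0$ and $J^*(q)\ge1$ for $q\ne0$, and one wrong action is irreversible. This is why our general benchmark for a learner is $J^*$.

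\section{No Knowledge of the Input Statistics}

From now on the scheduler knows only $N$ and $\mathcal S$.

\subsection{Illustration of the Gains from Channel Memory}

Take $N$ independent, identically distributed Markov ON/OFF channels, each ON with probability $1/N$, and let the estimates be constant. The region computed from one-slot statistics is $\sum_i\lambda_i\le1/N$. Suppose each channel changes state with probability at most $1/(400N^2)$ per slot. Over $L=10N$ slots, try the users in a uniformly random order and stay with the first who acknowledges. With probability at least $1-1/e-1/40$, some channel is ON and no channel changes. The total service rate is therefore at least $0.9(1-1/e-1/40)>1/2$, shared equally. So even exact knowledge of the one-slot statistics can miss a factor $N/2$.

\subsection{Joint Learning - Scheduling Policy}

An ergodic process need not reveal its law at any particular speed. Our first policy therefore does not estimate the law. It runs an adversarial bandit algorithm whose arms are $L$-slot rules, and it lets the backlog decide how large $L$ should be.

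We use the algorithm Exp3.P and the following guarantee \cite[Theorem 6.3]{ACFS}. Given $k\ge2$ arms, $h$ rounds and $\zeta\in(0,1)$, the algorithm observes only the rewards of the arms it plays. For every fixed table of rewards in $[0,1]$, with probability at least $1-\zeta$ its total reward falls short of the best arm's by
\begin{equation}\label{eq:exp3}
O\big(\sqrt{kh\log(kh/\zeta)}+\log(kh/\zeta)\big),
\end{equation}
where the constant is absolute.

For $q\neq0$, let $h(q)=\lceil|q|^{1/4}\rceil$. Let $L(q)$ be the largest $L$ with $|\Pi_L|\le\sqrt{h(q)}$, or $1$ if there is none. Put $n(q)=h(q)L(q)$. Then
\begin{equation}\label{eq:len}
|q|^{1/4}\le n(q)\le4|q|^{1/2},\qquad L(q)\to\infty\ \text{ as }|q|\to\infty.
\end{equation}
Randomness comes from i.i.d.\ \emph{seeds}, one for each $t\in\mathbb Z$, independent of $X$. The seed of slot $t$ has three independent parts: a uniform $U[t]\in[0,1]$, a uniform action $a[t]\in\mathcal A$, and a uniform number for Exp3.P to use if a round starts at $t$. The input and seeds together are stationary and ergodic.

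\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Policy $\Psi_U$}

\smallskip
Time is divided into frames. Suppose a frame starts in slot $s$ with $Q[s]=q$.

\smallskip
\emph{(1) Random frame.} If $U[s]\le1/(1+|q|)$, the frame lasts one slot and uses action $a[s]$.

\smallskip
\emph{(2) Learning frame.} Otherwise it consists of $h=h(q)$ rounds of $L=L(q)$ slots. Start a new copy of Exp3.P with arms $\Pi_L$, horizon $h$ and $\zeta=\exp(-h^{1/4})$. In each round, follow the rule it selects and give it the reward
\[
\frac1{Lr\|q\|}\sum_{t\in\text{round}}\langle q,D[t]\rangle .
\]
}}
\medskip

The \emph{run $(s,q)$} is the trajectory of $\Psi_U$ when a first frame starts in slot $s$ with backlog $q$. All runs use the same input and the same seeds.

\begin{lemma}\label{lem:env}
Let $\lambda$ be strictly inside $\Lambda$. There are an integer $K$ and an almost surely finite stationary process $G[t]$, determined by $X$ and the seeds before $t$, with the following property. For every run $(s,q)$ and every $t\ge s+K|q|$,
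\[
|Q[t]|\le G[t],
\]
and the total backlog at the start of the frame containing slot $t$ is also at most $G[t]$.
\end{lemma}

\textit{Proof Outline:} Frames start at times that depend on the input, so the input within a frame need not have the stationary law. We therefore mark in advance every interval on which any frame with a large backlog could fail. The marked slots are rare by the ergodic theorem, and the remaining frames decrease $\|Q\|$ at a fixed speed. Looking backwards from $t$ then bounds the time since the backlog was last small. See Appendix~\ref{app:env}.

\medskip
Our main result is the following.

\begin{proposition}\label{prop:main}
For every stationary ergodic input with $\lambda$ strictly inside $\Lambda$, there is a finite process $Q^\infty$, jointly stationary with $X$, such that under $\Psi_U$ and from any initial backlog,
\[
Q[t]=Q^\infty[t]\quad\text{for all sufficiently large $t$, almost surely.}
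\]
In particular, the law of $(Q[t],A[t])$ converges in total variation and all queues are stable.
\end{proposition}

\textit{Proof Outline:} By Lemma~\ref{lem:env}, all sufficiently old runs are small at the same times. With positive probability, such a time is followed by a long string of random frames that offers every user more than its backlog and arrivals. This makes all those runs identical. See Appendix~\ref{app:main}.

\subsection{Delay Optimality}

A limiting distribution may have infinite mean. Condition (M) excludes this.

\begin{proposition}\label{prop:mean}
If $\lambda$ is strictly inside $\Lambda$ and (M) holds, then $G$ can be chosen with $EG[0]<\infty$. Consequently $\sup_tE|Q[t]|<\infty$ under $\Psi_U$, and $J^*\le EG[0]$.
\end{proposition}

\textit{Proof Outline:} A large value of $G$ requires four well separated intervals, each with too many marked slots. Mixing makes this unlikely. See Appendix~\ref{app:mean}.

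\medskip
Our second policy learns finite plans that keep the backlog low, and uses $\Psi_U$ to recover between plans. Let $b_k=\lfloor k^{1/4}\rfloor$. A \emph{$k$-plan} $p=(\sigma,\tau)$ is a rule $\sigma\in\Pi_k$ together with a stopping rule $0\le\tau\le k-\sqrt k$. Whether $\tau=t$ is decided by the observations of $\sigma$ in its first $t$ slots. The $k$-plans form a finite set $\mathcal P_k$.

On a block of $k$ slots, let the \emph{shadow queue} $V$ follow \eqref{eq:queue} under $\sigma$ from $V[0]=b_k\one$, with arrivals capped at $k$. The \emph{score} of $p$ on the block is
\begin{equation}\label{eq:score}
\Phi(p)=\sum_{t<\tau}|V[t]|+\sqrt{\log k}\,\big(|V[\tau]|^2+k-\tau\big).
\end{equation}
It is a function of the block's input. The second term charges for the recovery that follows the plan. Let $B_k$ be the ceiling of $|\mathcal P_k||\mathcal A|^k$ times the largest possible score of a $k$-plan, and let $e_k=B_k^2$. These numbers depend only on $k$, $N$ and $\mathcal S$.

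\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Policy $\Psi_D$}

\smallskip
Stage $k=2,3,\dots$ starts in slot $t_k$, where $t_2=0$, and is made of blocks of $k$ slots.

\smallskip
\emph{(1) Exploration.} For $e_k$ blocks, use the random actions $a[t]$. For each plan $p=(\sigma,\tau)$, let $\widehat\phi_k(p)$ be the average over these blocks of
\[
|\mathcal A|^k\,\Phi(p)\,1(\text{all $k$ actions agree with }\sigma).
\]
When the actions agree, the feedback determines $\Phi(p)$. Let $\widehat p_k$ minimize $\widehat\phi_k$. In slot $s_k=t_k+ke_k$, start a new run of $\Psi_U$.

\smallskip
\emph{(2) Transmission.} For each of the next $(s_k+(k+1)e_{k+1})^3$ blocks, check whether $Q\le b_k\one$ at its start. If so, abandon the current run, follow $\widehat p_k$ until it stops, and then start a new run of $\Psi_U$. If not, \emph{skip} the plan and let the current run continue.
}}
\medskip

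\begin{proposition}\label{prop:delay}
Let $\lambda$ be strictly inside $\Lambda$ and let (M) hold.
\begin{itemize}
\item[(i)] For every initial backlog $q$, $J^{\Psi_D}(q)\le J^*<\infty$.
\item[(ii)] If the arrival vectors are i.i.d., independent of $(C,\widehat C)$, and $P(A[0]=0)>0$, then $J^{\Psi_D}(q)=J^*(q)=J^*$ for every $q$.
\end{itemize}
\end{proposition}

\textit{Proof Outline:} A nearly optimal informed policy can be stopped at a well chosen level and time, giving a plan of mean score at most $k(J^*+o(1))$. Exploration finds a plan that is almost as good. Lemma~\ref{lem:env} holds for all runs at once, so it controls the recoveries even though they start at random times. Their total cost is negligible. See Appendix~\ref{app:delay}.

\subsection{Limits of Learning under Long Memory}

Proposition~\ref{prop:main} needs no mixing, and one might hope to remove mixing from Proposition~\ref{prop:delay} whenever $J^*$ is finite. This fails just beyond condition (M).

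\begin{proposition}\label{prop:lower}
Let $N=1$ and $\mathcal S=\{0,1,2\}$. Let the arrivals be i.i.d.\ on $\{0,2\}$ with mean $4/3$, independent of $(C,\widehat C)$. There is an absolute constant $c_0$ such that, for every policy $\pi$ and every $q$, some stationary ergodic process $(C,\widehat C)$ satisfies
\[
\alpha(n)=O\Big(\frac1{n\log n}\Big),\qquad \lambda\text{ is strictly inside }\Lambda,\qquad J^*\le c_0,\qquad J^\pi(q)=\infty .
\]
\end{proposition}

\textit{Proof Outline:} Occasionally the estimates spell a long key, and a codebook turns that key into the next stretch of channel states. The informed scheduler decodes it. A learner who meets the key for the first time falls behind throughout the stretch, at a cost quadratic in its length. See Appendix~\ref{app:lower}.

\section{Conclusion}

In scheduling with rate adaptation, ignorance of a stationary ergodic input costs no throughput: one policy stabilizes every load strictly inside the informed region. With bounded arrivals and summable mixing coefficients, a second policy matches the informed average backlog $J^*$. With slightly longer memory, the cost in backlog can be infinite.

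Some questions remain. For $\Psi_D$ we prove a time-average guarantee, not convergence in distribution, and we do not know whether one policy can have the properties of both. We also do not show that every nonsummable mixing rate defeats learning.

\appendix
\appendixpage

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

\begin{proof}
Stability implies $Q[T]/T\to0$ in probability. This sequence is dominated by the uniformly integrable sequence $(Q[0]+\sum_{t<T}A[t])/T$, so $EQ[T]/T\to0$. By \eqref{eq:lindley},
\[
\frac1T\sum_{t<T}ED[t]\ge\lambda-\frac{EQ[T]}T=\lambda-o(1).
\]
Give the policy arrival counts capped at $T$ in place of the true ones. This changes each coordinate on the left by at most $rTP(|A[0]|>T)$, which tends to $0$ because $E|A[0]|<\infty$. After conditioning on its randomness, the modified policy is a $T$-slot rule. Its mean service thus lies in $\Lambda$. Since $\Lambda$ is closed, and closed under decreasing coordinates within the nonnegative orthant, $\lambda\in\Lambda$.
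\end{proof}

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

Choose $\eps\in(0,1]$, $L_0$ and a distribution $\nu$ on $\Pi_{L_0}$ with $\sum_\sigma\nu(\sigma)\mu(\sigma)\ge\lambda+5\eps\one$. Define
\[
f[u]=\frac1{L_0}\sum_\sigma\nu(\sigma)D(\sigma,u),\qquad Y[u]=|A[u]|+r.
\]
Then $|f[u]|\le r$ and $Ef[u]\ge\lambda+5\eps\one$. Also $Y[u]\ge1$, and both $|Q|$ and $\|Q\|$ change by at most $Y[u]$ in slot $u$. The \emph{mass} of a set of slots is the sum of $Y$ over it. Fix $M>EY[0]$. If arrivals are bounded, take $M$ to be an upper bound on $Y$ as well.

A \emph{window} is a finite interval of slots. A window $W$ is \emph{typical} if
\[
\sum_{u\in W}Y[u]\le M|W|\qquad\text{and}\qquad\sum_{u\in W}(f[u]-A[u])\ge4\eps|W|\one .
\]
Apply the ergodic theorem in both time directions. The sum of $Y$ or of $f-A$ over $[-a,b)$, with $a,b\ge0$, differs from its mean by $o(a+b)$. So almost surely only finitely many atypical windows contain slot $0$.

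For any $s$ and $q\ne0$, consider the learning frame that would start at $s$ with backlog $q$. Its actions depend only on $q$ and on the input and seeds in $[s,s+n(q))$. Call $(s,q)$ \emph{unlucky} if Exp3.P falls short of the best arm by more than $\eps h(q)/r$ in this frame. Given $X$, the reward table is fixed, because a rule uses only observations from its own round. For large $|q|$ there are at most $\sqrt h$ arms, so \eqref{eq:exp3} is $O(h^{7/8})$. Hence
\begin{equation}\label{eq:unlucky}
P\big((s,q)\text{ is unlucky}\big)\le\exp(-|q|^{1/16})\qquad\text{for large }|q|.
\end{equation}

\begin{lemma}\label{lem:frame}
Let $|q|$ be sufficiently large and $n=n(q)$. If $W=[s,s+n)$ is typical and $(s,q)$ is not unlucky, then a learning frame started with $Q[s]=q$ ends with $\|Q[s+n]\|\le\|q\|-\eps n$.
\end{lemma}

\begin{proof}
Write $w=q/\|q\|$ and $L=L(q)$. Draw $\sigma$ from $\nu$ and an offset $o$ uniformly from $\{0,\dots,L_0-1\}$. Consider the $L$-slot rule that starts $\sigma$ afresh at positions $o,o+L_0,\dots$ whenever it fits in the round, and acts arbitrarily elsewhere. Averaged over $(\sigma,o)$, its service in a round $[b,b+L)$ is at least $\sum_{u=b}^{b+L-L_0}f[u]$.

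Some arm therefore has total $w$-weighted service at least $\sum_{u\in W}\langle w,f[u]\rangle-nL_0r/L$. The frame's weighted service is at most $\eps n$ below this. Since $W$ is typical and $|w|\ge1$,
\[
\sum_{u\in W}\langle w,A[u]-D[u]\rangle\le-4\eps n+nL_0r/L+\eps n\le-2\eps n
\]
for large $|q|$. For $t\in W$, \eqref{eq:queue} gives
\[
\|Q[t+1]\|^2\le\|Q[t]\|^2+2\langle q,A[t]-D[t]\rangle+2Y[t]\sum_{s\le u<t}Y[u]+Y[t]^2 .
\]
Summing over $W$ yields $\|Q[s+n]\|^2\le\|q\|^2-4\eps n\|q\|+M^2n^2$. Using $y\le(x^2+y^2)/(2x)$ with $x=\|q\|$, we obtain
\[
\|Q[s+n]\|\le\|q\|-2\eps n+\frac{M^2n^2}{2\|q\|}.
\]
By \eqref{eq:len}, the last term is at most $\eps n$ for large $|q|$.
\end{proof}

\noindent\textbf{(Proof of Lemma~\ref{lem:env})}
\begin{proof}
\emph{(Bad windows)} Let $\theta\ge1$ be large enough that \eqref{eq:unlucky} and Lemma~\ref{lem:frame} apply when $|q|\ge\theta$. Call a window \emph{bad} if it is one of the following:
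\begin{itemize}
\item[(a)] a single slot $u$ with $U[u]\le1/\theta$;
\item[(b)] an atypical window of length at least $\theta^{1/4}$;
\item[(c)] the window $[s,s+n(q))$ of an unlucky pair with $|q|\ge\theta$.
\end{itemize}
This definition refers to no particular run. By \eqref{eq:len} and Lemma~\ref{lem:frame}, a frame of any run that starts with total backlog at least $\theta$ either occupies a bad window or decreases $\|Q\|$ by at least $\eps$ times its length.

The probability that slot $0$ lies in a bad window tends to $0$ as $\theta\to\infty$. For (a) it equals $1/\theta$. For (b) this follows because only finitely many atypical windows contain $0$. For (c) it is at most $\sum_{|q|\ge\theta}n(q)\exp(-|q|^{1/16})$, the tail of a convergent series over $\mathbb Z_+^N$. Put $\delta=\eps/8$, and use dominated convergence to fix $\theta$ with
\begin{equation}\label{eq:bad}
E\big[Y[0]\,1(\text{slot $0$ lies in a bad window})\big]\le\delta/8 .
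\end{equation}

Let $\Gamma[t]$ be the largest $m\ge1$ for which one of the following holds, or $0$ if there is none:
\begin{itemize}
\item the mass of $[t-m,t)$ exceeds $Mm$;
\item the union of the bad windows that are contained in $[t-m,t)$ and have length at most $m^{2/3}$ has mass exceeding $\delta m$.
\end{itemize}
By the ergodic theorem and \eqref{eq:bad}, $\Gamma[t]$ is almost surely finite. It is stationary and uses no seed from slot $t$ onwards.

Let $K=\lceil4/\eps\rceil$. Choose an integer $m_0\ge1$ such that all $m\ge m_0$ satisfy
\[
4\sqrt{\theta+(M+1)m}\le m^{2/3},\quad\lfloor m^{2/3}\rfloor\ge\theta^{1/4},\quad2Mm^{2/3}\le\delta m,\quad\eps m>4\theta .
\]
Define $G[t]=\theta+(M+1)(m_0+\Gamma[t])$.

\emph{(The bound)} Take a run $(s,q)$ and $t\ge s+K|q|$. Let $v$ be the last frame start in $[s,t]$ with $|Q[v]|<\theta$, or $v=s$ if there is none. Put $m=t-v$. In both cases $|Q[v]|\le\theta+m/K$.

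Suppose $m>m_0+\Gamma[t]$. Then $[v,t)$ has mass at most $Mm$, so $|Q|\le\theta+(M+1)m$ on $[v,t]$. By \eqref{eq:len}, every frame starting there has length at most $m^{2/3}$.

Among the frames meeting $[v,t)$, call a frame good if it is neither the first nor the last and its window is not bad. A good frame starts with total backlog at least $\theta$, so it decreases $\|Q\|$ by at least $\eps$ times its length. The part in $[v,t)$ of the first frame lies in a subwindow of $[v,t)$ of length $\lfloor m^{2/3}\rfloor$. That subwindow is either bad or has mass at most $Mm^{2/3}$. The same holds for the last frame. Hence the slots of $[v,t)$ outside good frames have mass at most $\delta m+2Mm^{2/3}\le2\delta m$, and their number is no larger. Therefore
\[
0\le\|Q[t]\|\le\theta+m/K-\eps(m-2\delta m)+2\delta m\le\theta-\eps m/4<0,
\]
a contradiction.

Thus $m\le m_1:=m_0+\Gamma[t]$. Since $m_1>\Gamma[t]$, the mass of $[v,t)\subset[t-m_1,t)$ is at most $Mm_1$. So $|Q|\le G[t]$ throughout $[v,t]$. This interval includes the start of the frame containing $t$.
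\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Choose an integer $g\ge1$ with $P(G[0]\le g)>3/4$, and let $d=\max_{1\le|q|\le g}n(q)$. Choose an integer $y$ such that $[0,d)$ has mass at most $y$ with probability greater than $3/4$. Put $x=2g+y$ and $m=KNx$.

Let $F$ be the event, determined by $X$, that some sequence of actions on $[d,d+m)$ gives
\begin{equation}\label{eq:surplus}
\sum_{u=d}^{d+m-1}(D[u]-A[u])\ge(g+y)\one .
\end{equation}
If $G[d+m]\le g$, the run $(d,x\one)$ has $|Q[d+m]|\le g$ by Lemma~\ref{lem:env}. Its actions then satisfy \eqref{eq:surplus}, by \eqref{eq:lindley}. Thus $P(F)>3/4$. Consequently
\[
F'=F\cap\{G[0]\le g\}\cap\{[0,d)\text{ has mass at most }y\}
\]
has positive probability. It is determined by $X$ and the seeds before slot $0$.

Let $\mathcal E_0$ be the event that $F'$ occurs, that the actions $a[d],\dots,a[d+m-1]$ satisfy \eqref{eq:surplus}, and that
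\[
U[u]\le\Big(1+g+\sum_{v=0}^{d+m-1}Y[v]\Big)^{-1}\qquad\text{for all }0\le u<d+m.
\]
Given $X$ and the earlier seeds, these two further requirements have positive probability on $F'$. Hence $P(\mathcal E_0)>0$.

On $\mathcal E_0$, take any run $(s,q)$ with $s+K|q|\le0$. By Lemma~\ref{lem:env}, $|Q[0]|\le g$, and the next frame starts no later than slot $d$. That frame, and every later one starting before $d+m$, is a random frame. So the run uses the actions $a[u]$ throughout $[d,d+m)$ and starts a frame at $d+m$. Also $|Q[d]|\le g+y$. In \eqref{eq:lindley} for the interval $[d,d+m)$, the first term is therefore nonpositive by \eqref{eq:surplus}. The second term is nonnegative and does not depend on the run. All these runs thus coincide from slot $d+m$ onwards.

Let $\mathcal E_u$ be the shift of $\mathcal E_0$ to slot $u$. By ergodicity, almost surely it occurs for arbitrarily large positive and arbitrarily large negative $u$. The negative occurrences show that, for each $t$, the backlog at $t$ of the run $(s,0)$ is eventually constant as $s\to-\infty$. Call this value $Q^\infty[t]$. The construction commutes with time shifts, so $(Q^\infty,X)$ is stationary. An occurrence of $\mathcal E_u$ with $u\ge K|q|$ makes the run $(0,q)$ equal to $Q^\infty$ from slot $u+d+m$ onwards. Finally, $P(Q[t]\ne Q^\infty[t])\to0$ gives convergence in total variation.
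\end{proof}

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Let $Z,Z'\in[0,1]$ be determined by the input and seeds up to slot $0$ and from slot $n\ge1$ onwards, respectively. Then
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(Z,Z')|\le\alpha(n).
\end{equation}
Indeed, the two variables are independent given $X$, so averaging out the seeds preserves the covariance. Writing each resulting variable as $\int_0^11(\,\cdot>z)\,dz$ then gives \eqref{eq:cov}.

\begin{proof}
Now $Y\le M$, so only the second condition in the definition of $\Gamma$ can hold. Fix a power of two $\kappa\ge24M/\delta$, and let $m$ be a large power of two. Put
\[
Z[u]=Y[u]\,1(u\text{ lies in a bad window of length at most }m^{2/3}).
\]
This variable lies in $[0,M]$ and has mean at most $\delta/8$. It depends only on the input and seeds within distance $\rho=m^{2/3}+L_0$ of $u$.

Split $[-m,0)$ into $\kappa$ equal intervals. Call an interval heavy if the sum of $Z$ over it exceeds $\delta m/(4\kappa)$. By \eqref{eq:cov} and (M), that sum has variance $O(m\rho)=O(m^{5/3})$. By Chebyshev's inequality, an interval is heavy with probability $O(m^{-1/3})$.

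If $m/2<\Gamma[0]\le m$, the sum of $Z$ over $[-m,0)$ exceeds $\delta m/2$. With at most six heavy intervals, it would be at most $\delta m/4+6Mm/\kappa\le\delta m/2$. So at least seven intervals are heavy, and four of these are pairwise nonadjacent. For large $m$, the slots on which those four events depend are separated by at least $m/(2\kappa)$. Applying \eqref{eq:cov} three times and summing over the choices of four intervals gives
\[
P(m/2<\Gamma[0]\le m)=O\big(m^{-4/3}+\alpha(m/(2\kappa))\big).
\]
Multiply by $m$ and sum over powers of two. Since $\alpha$ is nonincreasing and summable, $\sum_j2^j\alpha(2^j)<\infty$. Hence $E\Gamma[0]$ and $EG[0]$ are finite. The other assertions follow from Lemma~\ref{lem:env}.
\end{proof}

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

We consider only $k$ above the bound on the arrivals, so that the cap has no effect. The earlier stages contribute a bounded total cost. Implied constants may depend on the input law and on $Q[0]$. Write $\phi_k(p)=E\Phi(p)$ and $\phi_k^*=\min_{p\in\mathcal P_k}\phi_k(p)$. For every event $F$, slot $t$ and $g\ge0$,
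\begin{equation}\label{eq:ui}
E\big[G[t]1_F\big]\le E[G[0]-g]^++gP(F).
\end{equation}

\begin{lemma}\label{lem:plan}
$\limsup_{k\to\infty}\phi_k^*/k\le J^*$.
\end{lemma}

\begin{proof}
A randomized plan is a mixture of plans, so it suffices to construct a randomized one.

\emph{(The rule)} Fix $\eta>0$ and an integer $g$ with $E[G[0]1(G[0]>g)]\le\eta$. Choose $\pi$ with $J^\pi(g\one)\le J^*+\eta$. From $V[0]=b_k\one$, follow $\Psi_U$ on the shadow queue for $d=KNb_k$ slots. This costs $O(b_k^2)=o(k)$.

If $V[d]\le g\one$, start $\pi$ afresh as though the backlog were $g\one$. By monotonicity of \eqref{eq:queue} and stationarity, this case contributes expected cost at most $k(J^*+2\eta)$ for large $k$. Otherwise continue with $\Psi_U$. In that case $G[d]>g$ and $|V[t]|\le G[t]$ for $t\ge d$, so \eqref{eq:ui} bounds the contribution by $k\eta$. Thus
\begin{equation}\label{eq:rulecost}
E\sum_{t<k}|V[t]|\le k(J^*+3\eta)+o(k).
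\end{equation}

\emph{(The stopping rule)} Let $\ell$ range over the powers of two in $[k^{2/3},k^{3/4}]$, and let $\tau_\ell$ be the first time that $|V|>\ell$. For large $k$ we have $|V[0]|\le\ell/2$, and $|V|$ changes by at most $M$ per slot. So if $\tau_\ell<k$, then $|V|$ has spent at least $\ell/(4M)$ slots in $(\ell/2,\ell]$. These ranges are disjoint, and hence
\[
\sum_\ell\ell^2P(\tau_\ell<k)\le8M\,E\sum_{t<k}|V[t]|=O(k).
\]
There are of order $\log k$ terms. Fix $\ell$ with $\ell^2P(\tau_\ell<k)=O(k/\log k)$. By \eqref{eq:rulecost}, there is also an integer $t^*\in[k-2k^{7/8},k-k^{7/8}]$ with $E|V[t^*]|=O(k^{1/8})$. Take $\tau=\min\{\tau_\ell,t^*\}$. Then $\tau\le k-\sqrt k$ and
\begin{align*}
E|V[\tau]|^2&\le(\ell+M)^2P(\tau_\ell<k)+\ell\,E|V[t^*]|=O(k/\log k),\\
E(k-\tau)&\le2k^{7/8}+kP(\tau_\ell<k)=O(k^{7/8}).
\end{align*}
The second term of \eqref{eq:score} thus has mean $o(k)$. Combine this with \eqref{eq:rulecost} and let $\eta\to0$.
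\end{proof}

\noindent\textbf{(Proof of part (i))}
\begin{proof}
The stage lengths give $s_{k-1}+ke_k\le t_k^{1/3}$ and $t_{k+1}\ge2t_k$ for $k\ge3$. So a quantity with mean $o(t_k)$ in stage $k$ has total mean $o(T)$ over the stages that begin before $T$.

\emph{(Step 1: scores)} Let $c^2=1+2\sum_n\alpha(n)$. If a function of one block's input and seeds takes values in $[0,B]$, then by \eqref{eq:cov} its sum over $j$ consecutive blocks has standard deviation at most $cB\sqrt j$.

Given $X$, a rule produces one particular action sequence in a block, and the random actions match it with probability $|\mathcal A|^{-k}$. So $\widehat\phi_k(p)$ is unbiased for $\phi_k(p)$. Summing the standard deviations over plans gives
\[
E\max_p|\widehat\phi_k(p)-\phi_k(p)|\le cB_k/\sqrt{e_k}=c,
\]
and therefore $E\phi_k(\widehat p_k)\le\phi_k^*+2c$.

Let $\Phi_l(p)$ be the score of $p$ on the $l$th transmission block of the stage, whether or not $p$ is used there. The same argument gives $E\max_p|\sum_{l\le j}(\Phi_l(p)-\phi_k(p))|\le cB_k\sqrt j\le c(j+e_k)$. Hence, for each fixed $j$,
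\[
E\sum_{l\le j}\Phi_l(\widehat p_k)\le j(\phi_k^*+3c)+ce_k .
\]
This does not require $\widehat p_k$ to be independent of the blocks.

Let $S(T)$ be the total score of the selected plans over all transmission blocks that begin before $T$. Let $Z(T)$ be the corresponding total of $|V[\tau]|^2+k-\tau$. Lemma~\ref{lem:plan} gives the first bound below. The second follows from the first because $\sqrt{\log k}\to\infty$.
\begin{equation}\label{eq:SZ}
ES(T)\le J^*T+o(T),\qquad EZ(T)=o(T).
\end{equation}
While a plan is followed, monotonicity of \eqref{eq:queue} keeps $Q$ below the shadow queue. So those slots cost at most $S(T)$, and the run that follows a plan starts from a backlog $q\le V[\tau]$.

\emph{(Step 2: exploration)} By Lemma~\ref{lem:env} and bounded increments, each run $(s,q)$ satisfies
\begin{equation}\label{eq:run}
|Q[t]|\le G[t]+(1+MK)|q|\,1(t-s<K|q|)
\end{equation}
up to and including the time at which it is abandoned. The last term sums over $t$ to $O(|q|^2)$.

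Let $H_k=\max_{t_k\le t\le s_k}|Q[t]|$. The run in progress at $t_k$ began either at $s_{k-1}$, with backlog $O(s_{k-1})$, or after a plan, with backlog $O(k)$. Both are $O(t_k^{1/3})$, and so is the length of the exploration. Thus
\[
H_k\le\min\{G[t_k],\,|Q[0]|+Mt_k\}+O(t_k^{1/3}).
\]
The variable $\min\{G[0],|Q[0]|+Mt\}^2/t$ tends to $0$ and is dominated by a constant multiple of $G[0]$. By Proposition~\ref{prop:mean} and dominated convergence,
\begin{equation}\label{eq:H}
EH_k^2=o(t_k).
\end{equation}
Exploration in stage $k$ costs at most $ke_kH_k\le t_k^{2/3}+H_k^2$. Its total expected cost is therefore $o(T)$.

\emph{(Step 3: time spent under $\Psi_U$)} Let $N_U(T)$ be the number of slots before $T$ in which $\Psi_U$ is followed. At most $Z(T)$ of them lie in blocks where the plan is used. The rest lie in skipped blocks. By \eqref{eq:run}, a block starting at $t$ is skipped only if $G[t]>b_k$, or if $t-s<K|q|$ for the current run $(s,q)$.

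The first cause accounts for $o(T)$ slots in expectation, since $b_k\to\infty$. For the run started at $s_k$, the second cause accounts for at most $KH_k+k$ slots. For a run started after a plan, the $j$th following block starts at least $j\sqrt k$ slots later. If $j\ge1$ blocks are affected, then $jk\le j^2k\le K^2|q|^2$. These runs thus account for at most $K^2Z(T)$ slots together. By \eqref{eq:SZ} and \eqref{eq:H}, $EN_U(T)=o(T)$.

\emph{(Step 4: total cost)} By \eqref{eq:run}, for any $g\ge0$ the slots under $\Psi_U$ cost at most
\[
gN_U(T)+\sum_{t<T}[G[t]-g]^++O\Big(Z(T)+\sum_{k:\,t_k<T}H_k^2\Big).
\]
Add the costs from Steps 1 and 2, take expectations and divide by $T$. This gives $J^{\Psi_D}(Q[0])\le J^*+E[G[0]-g]^+$. Let $g\to\infty$.
\end{proof}

\noindent\textbf{(Proof of part (ii))}
\begin{proof}
Monotonicity gives $J^*(0)\le J^*(q)$. By part (i), it remains to prove $J^*(q)\le J^*(0)$. We will empty the system, with high probability, at a time that carries no information about the later input.

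Fix an integer $g\ge1$. Put $\eta=P(G[0]>g)$ and $d=\max_{1\le|q'|\le g}n(q')$, and take an integer $m>\max\{d,K|q|\}$. Follow $\Psi_U$ from $q$. Let $j^*$ be the first $j\ge1$ for which $[jm,(j+1)m)$ has no arrivals, and put $\tau=(j^*+1)m$. Each such interval is free of arrivals with probability $\rho=P(A[0]=0)^m>0$.

Let $F_j$ be the event that the total backlog exceeds $g$ at slot $jm$ or at the start of the frame containing it. This event is determined by the history before slot $jm$, and $P(F_j)\le\eta$ by Lemma~\ref{lem:env}. Independence of the later arrivals and the Cauchy--Schwarz inequality give
\[
P(F_{j^*})=\sum_{j\ge1}\rho\,P(F_j,\ j^*\ge j)\le\sum_{j\ge1}\rho\sqrt{\eta(1-\rho)^{j-1}}\le2\sqrt\eta .
\]
Outside $F_{j^*}$, some frame starts in $[j^*m,j^*m+d]$ with total backlog at most $g$.

Now consider the input with all arrivals removed. Each user has $P(C_i[0]>0)>0$, because $\lambda$ is strictly inside $\Lambda$. Uniformly random actions therefore offer every user positive mean service, and Proposition~\ref{prop:main} applies to this input. Its stationary backlog is identically zero. Hence the finitely many runs $(s,q')$ with $0\le s\le d$ and $|q'|\le g$ are all empty at time $m$, except on an event of probability $\eta_m\to0$.

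This event depends only on the channels, estimates and seeds, which are independent of $j^*$. Its shift by $j^*m$ therefore has the same probability. In the original system we obtain
\[
P(Q[\tau]\ne0)\le2\sqrt\eta+\eta_m .
\]
This is arbitrarily small if we choose first $g$ and then $m$ large.

Take any policy $\pi$. At time $\tau$, start $\pi$ afresh if $Q[\tau]=0$, and continue with $\Psi_U$ otherwise. Since $\tau$ is a stopping time of the i.i.d.\ arrivals alone, the input from $\tau$ onwards has the stationary law conditionally on $\tau$. Let $c_u$ be the mean total backlog of $\pi$ after $u$ slots from the empty state. For $t\ge K|q|$,
\[
E|Q[t]|\le\sum_{s\le t}P(\tau=s)\,c_{t-s}+E\big[G[t]\,1(\tau>t\text{ or }Q[\tau]\ne0)\big].
\]
The first term sums over $t<T$ to at most $\sum_{u<T}c_u$. By \eqref{eq:ui}, the upper limit of the second can be made arbitrarily small. Thus $J^*(q)\le J^\pi(0)$ for every $\pi$.
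\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
\emph{(Construction)} For $j\ge4$, a \emph{key of type $j$} is a word $y\in\{1,2\}^n$ with $n=2^j$. A \emph{codebook} $z$ assigns to each key $y$ a binary word $z(y)$ of the same length.

Independently for each $s\in\mathbb Z$, slot $s$ proposes at most one \emph{burst}. The burst has type $j$ with probability $p_j=4^{-j}/j$. It then has a uniformly random key of that type and occupies $[s,s+3n)$. It is \emph{accepted} if it meets no other proposed burst of equal or larger type. Accepted bursts are disjoint. A proposal is rejected with probability at most $\sum_{j\ge4}6\cdot2^jp_j<1/4$.

In the first $n$ slots of an accepted burst, $\widehat C$ spells the key $y$ and $C=2$. In the remaining $2n$ slots, $\widehat C=0$ and the channel states form $n$ pairs. The $l$th pair is $(1,2)$ or $(2,1)$ according to the $l$th bit of $z(y)$. Outside accepted bursts, $\widehat C=0$ and $C=2$. For each $z$, the input is a shift-invariant function of an i.i.d.\ sequence, so it is stationary and ergodic.

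\emph{(Mixing)} Let $\beta(x)$ be the probability that a given slot lies in a proposed burst of length at least $x$. Then
\[
\beta(x)\le\sum_{j:\,3\cdot2^j\ge x}3\cdot2^jp_j=O\Big(\frac1{x\log x}\Big).
\]
Construct one input using only the proposals before slot $m$, and another using only those from slot $m$ onwards. The first input on $(-\infty,0]$ is independent of the second on $[3m,\infty)$.

Suppose none of the slots $0,2m,3m$ lies in a proposed burst of length at least $m$. Then a burst meeting $(-\infty,0]$ ends before $m$, so every burst that meets it is proposed before $m$. A burst meeting $[3m,\infty)$ starts after $2m$, so no burst proposed before $m$ meets it. The true input therefore agrees with the two constructed inputs on their respective half-lines. The exceptional event has probability at most $3\beta(m)$. Hence $\alpha(3m)=O(\beta(m))$, which gives the stated rate.

\emph{(The informed scheduler)} A scheduler that knows $z$ reads each key as a maximal string of nonzero estimates. It can thus choose $R[t]=C[t]$ in all slots $t\ge0$ outside the accepted burst, if any, that contains slot $0$. Let $\ell$ be the number of these exceptional slots.

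The channel states in any $m$ consecutive slots sum to at least $1.5m-1$. So on the event $\ell\le t/20$,
\[
\sum_{u=s}^{t-1}D[u]\ge1.425(t-s)-1\qquad\text{for all }0\le s\le t .
\]
The complementary event has probability at most $\beta(t/20)=o(1/t)$. In particular $1.4\in\Lambda$, so $\lambda=4/3$ is strictly inside $\Lambda$. For any initial backlog $q'$ and $t\ge40q'$, equation \eqref{eq:lindley} gives
\[
EQ[t]\le1+E\sup_{m\ge0}\sum_{u=1}^m(A[u]-1.4)+(q'+2t)\beta(t/20).
\]
The supremum is that of a random walk with bounded steps and negative drift, so it has finite mean. The last term tends to $0$. Thus $J^*\le c_0$ for a constant $c_0$ independent of $z$.

\emph{(The learner)} Fix $\pi$ and $q$. Let $F_T(z)=T^{-1}\sum_{t<T}EQ[t]$ under codebook $z$. Fix arbitrarily the words $z(y)$ for keys of type at most $j_0$, and draw all other bits of the codebook independently and fairly.

Let $T$ be large. Take $j>j_0$ with $2\log_2T\le n=2^j\le T/6$, and a slot $0\le s<T/2$. Call $s$ \emph{fresh of type $j$} if it proposes an accepted burst of type $j$ whose key was not proposed in $(-3n,s)$. This event has probability at least $p_j(3/4-T2^{-n})\ge p_j/2$. The burst lies in $[0,T)$.

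Condition on all proposals and keys, and suppose $s$ is fresh. Each bit of its word is independent of everything the scheduler has observed before the corresponding pair. In the first slot of a pair, the mean service is therefore at most $1$, whichever rate is used. In the second slot it is at most the mean channel state, $3/2$. The mean number of arrivals per pair is $8/3$. By \eqref{eq:lindley}, the conditional mean of $Q[s+n+2l]$ is at least $l/6$ for $0\le l<n$. The burst thus contributes at least $n(n-1)/12\ge n^2/24$ to the expected total backlog.

Accepted bursts are disjoint, so these contributions add. Averaging over the random codebook,
\begin{equation}\label{eq:diverge}
E F_T(z)\ge\frac1T\cdot\frac T2\sum_j\frac{p_j}2\cdot\frac{4^j}{24}=\frac1{96}\sum_{\substack{j>j_0\\2\log_2T\le2^j\le T/6}}\frac1j\ \longrightarrow\ \infty .
\end{equation}

\emph{(One codebook)} The codebooks form a countable product of finite sets, and hence a compact metrizable space. If two codebooks agree on all types up to $j$, their values of $F_T$ differ by at most $(q+2T)T\beta(2^j)$. So $F_T$ is continuous, and $O_x=\{z:\sup_TF_T(z)>x\}$ is open for each integer $x$.

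By \eqref{eq:diverge}, any choice of finitely many words extends to a codebook in $O_x$. Thus $O_x$ is also dense. By Baire's theorem, some codebook lies in every $O_x$. Since each $F_T$ is finite, this codebook has $J^\pi(q)=\limsup_TF_T(z)=\infty$.
\end{proof}

\end{document}
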